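\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand\cst[1]{\mathsf{#1}}
\newcommand\unif{\mathrel{\smash{\stackrel{\scriptscriptstyle ?}{=}}}}
\newcommand\seq[1]{\overline{#1}}
\newcommand\rn[1]{\textnormal{\textsf{#1}}}
\newcommand\id{\mathrm{id}}
\newcommand\mA{\textbf{A}}
\newcommand\mB{\textbf{B}}
\newcommand\mC{\textbf{C}}
\newcommand\mD{\textbf{D}}

\begin{document}

\title[A Short Completeness Proof]{A Short Completeness Proof for\\ Efficient Full Higher-Order Unification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vukmirovi\'c, Bentkamp, and Nummelin showed that the complete variant of their
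unification procedure enumerates a complete set of unifiers for simply typed
$\lambda$-terms. Their proof depends on a series of lemmas by Jensen and
Pietrzykowski. We give a short, self-contained proof of the same theorem. It
covers every selection function and all oracles that meet the procedure's
freshness and idempotence requirements. The main new ingredient is a measure
that counts the constraints whose heads have not yet been made to agree
permanently. With it, the imitation and identification bindings need no size
estimates.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Higher-order unification asks for the substitutions under which two simply
typed $\lambda$-terms become $\alpha\beta\eta$-equivalent. The solutions are
hardest to describe for \emph{flex-flex pairs}, where both terms have a free
variable at the head. Huet's preunification~\cite{Hue75} leaves such pairs
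unsolved, which is enough for many applications. Calculi such as
$\lambda$-superposition~\cite{BBT19}, however, need a complete set of unifiers.

Jensen and Pietrzykowski (JP)~\cite{JP76} gave a procedure that enumerates such
a set. Vukmirovi\'c, Bentkamp, and Nummelin (VBN)~\cite{VBN21} turned it into a
practical one (Section~\ref{sec:procedure}). Their procedure decomposes
constraints, normalizes lazily, hands decidable subproblems to oracles, and
forbids many of JP's steps. Their main theorem states that no unifier is lost
in this way. Its proof, the only one we know of, adapts that of JP. It takes
five lemmas from JP without reproving them, including those for the two
difficult bindings, iteration and identification.

We prove the same theorem, for the same procedure and under the same
requirements on oracles, using only normalization of the simply typed
$\lambda$-calculus (Section~\ref{sec:proof}). Like the earlier proofs, ours lets
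a given unifier choose a branch of the search tree and shows that the branch is
finite. Three changes make it simpler.

First, the earlier proofs show that every binding shrinks the part of the
unifier that remains to be found. This takes three statistics of that
remainder, tracked through each binding. We observe that imitation and
identification make a more visible kind of progress: they give the two sides of
a constraint a common head, and no later binding on the branch separates the
heads again. So we count the constraints for which this has not happened yet.
The sizes of the terms assigned to the new variables of these two bindings then
play no role.

Second, the earlier proofs choose between iteration and identification by
comparing the values of two variables, through the notions of opponent pair and
simple comparison form. We look at one value at a time and iterate until it is
a context with one parameter for each hole. Identification then amounts to
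taking the common part of two contexts.

Third, we keep no remainder substitution. The given unifier is only extended to
fresh variables, so a variable in use never changes its value. No variables need
to be renamed apart, and each of the procedure's restrictions on special
variables is justified once, when the variable is created.

\section{Background}
\label{sec:background}

We work in the simply typed $\lambda$-calculus and mostly keep the notation
of~\cite{VBN21}. Free variables ($F,G,H,X$), bound variables ($x,y,z$), and
constants ($\cst a,\cst f,\cst g$) are distinct kinds of symbols. A term is
\emph{closed} if each of its bound variables has a binder; it may contain free
variables. We write $\seq t_n$ or $\seq t$ for $t_1,\dots,t_n$, where $n\ge0$.
In $\lambda\seq x.\,s$, where $s$ is not an abstraction, $\seq x$ are the
\emph{parameters} and $s$ is the \emph{body}. A term
$\lambda\seq x.\,a\,\seq t$, where $a$ is a variable or a constant, is in
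\emph{head normal form}. Its \emph{head} $a$ is \emph{flex} if it is a free
variable and \emph{rigid} otherwise.

We use two standard facts~\cite{BDS13}: $\beta$-reduction terminates, and every
term has an $\eta$-long $\beta$-normal form, unique up to renaming of bound
variables. In a normal form, partial applications do not count as subterms. A
\emph{context} is a term with holes~$\square$, and filling a hole may capture
variables. The \emph{size} $|t|$ is the number of occurrences of variables and
constants in the normal form of $t$, not counting binders.

A \emph{substitution} assigns to each free variable a closed term of the same
type, its \emph{value}. It \emph{maps} $F$ if the value of $F$ is not
equivalent to $F$. It is \emph{idempotent} if no variable that it maps occurs
in any value; in that case $\sigma\sigma=\sigma$. Composition is given by
$(\theta\sigma)t=\theta(\sigma t)$.

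A \emph{constraint} $s\unif t$ is an unordered pair of terms of equal type. A
\emph{unifier} of a finite multiset $E$ of constraints makes the two sides of
each constraint $\alpha\beta\eta$-equivalent. We write $|E|$ for the total size
of all sides. Let $V$ be a set of variables not occurring in $E$. A set $U$ of
unifiers of $E$ is a \emph{complete set of unifiers} (CSU) with \emph{auxiliary
variables} $V$ if, for each unifier $\varrho$ of $E$, some $\sigma\in U$ and
some $\theta$ satisfy $\varrho X=\theta\sigma X$ for all $X\notin V$.

\section{The Unification Procedure}
\label{sec:procedure}

This section recalls the complete variant of the procedure
of~\cite[Section~3]{VBN21}. On input $E_0$, it builds a tree with root
$(E_0,\id)$ whose inner nodes are pairs $(E,\sigma)$ of a multiset of
constraints and a substitution. New variables come from a supply $V$, which has
infinitely many variables of each type and none from $E_0$. A variable of $V$
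is \emph{fresh} at a node if the branch has not used it yet. In particular, it
occurs neither in $E$ nor in $\sigma$.

If $E\neq\varnothing$, a \emph{selection function} picks one of its
constraints, and the transitions below refer to that constraint. They act on
terms as written, not on normal forms.

\begin{description}[leftmargin=6mm,itemsep=2pt]
\item[\rn{Succeed}] The node $(\varnothing,\sigma)$ leads to the leaf $\sigma$.
\item[\rn{Normalize}$_{\alpha\eta}$] In
  $\lambda\seq x_m.\,s\unif\lambda\seq y_n.\,t$ with $m\ge n$ and
  $\seq x_m\ne\seq y_n$, replace the second side by
  $\lambda\seq x_m.\,t'\,x_{n+1}\ldots x_m$, where $t'$ is $t$ with each $y_i$
  renamed to $x_i$.
\item[\rn{Normalize}$_\beta$] In $\lambda\seq x.\,s\unif\lambda\seq x.\,t$,
  where $s$ or $t$ is not in head normal form, $\beta$-reduce both to head
  normal form.
\item[\rn{Dereference}] Replace a head $F$ that is mapped by $\sigma$ with
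  $\sigma F$.
\item[\rn{Fail}] If the heads are rigid and different, go to the leaf $\bot$.
\item[\rn{Delete}] Remove the constraint if it has the form $s\unif s$.
\item[\rn{OracleSucc}] If the constraint is $s\unif t$ and an oracle returns a
  finite CSU of $\sigma s\unif\sigma t$ with fresh auxiliary variables, remove
  the constraint and replace $\sigma$ by $\delta\sigma$, for any $\delta$ in
  that CSU. The answer of only one oracle is used.
\item[\rn{OracleFail}] If an oracle finds that $\sigma s\unif\sigma t$ has no
  unifier, go to $\bot$.
\item[\rn{Decompose}] Replace
  $\lambda\seq x.\,a\,\seq s_m\unif\lambda\seq x.\,a\,\seq t_m$ by
  $s_1\unif t_1,\dots,s_m\unif t_m$. The head $a$ may be flex. The $\seq x$
  remain bound variables, hence rigid.
\item[\rn{Bind}] Replace $\sigma$ by $\delta\sigma$, for any binding $\delta$
  that $\mathcal P_{\mathsf c}$ offers for the constraint.
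\end{description}
Each transition from \rn{Dereference} to \rn{OracleFail} requires that no
earlier one applies. \rn{Decompose} and \rn{Bind} require that none from
\rn{Succeed} to \rn{OracleFail} applies. As in~\cite{VBN21}, the substitution
at every node must be idempotent. \rn{Bind} preserves this automatically, so it
is a requirement on the oracles.

The \emph{bindings} are the well-typed substitutions of the following forms.
The body of each right-hand side has base type, and the free variables in it
are fresh.
\begin{description}[leftmargin=6mm,itemsep=2pt]
\item[Huet-style projection]
  $F\mapsto\lambda\seq x.\,x_i\,(F_1\,\seq x)\ldots(F_m\,\seq x)$. The case
  $m=0$ is also called \emph{JP-style projection}.
\item[Imitation of $\cst f$]
  $F\mapsto\lambda\seq x.\,\cst f\,(F_1\,\seq x)\ldots(F_m\,\seq x)$.
\item[Elimination] $F\mapsto\lambda\seq x.\,G\,\seq y$, where $\seq y$ is a
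  proper subsequence of $\seq x$. Here $G$ is called an \emph{elimination
  variable}.
\item[Identification] For $F\ne G$,
  \[F\mapsto\lambda\seq x_n.\,H\,\seq x_n\,(F_1\,\seq x_n)\ldots(F_m\,\seq x_n),
  \qquad
  G\mapsto\lambda\seq z_m.\,H\,(G_1\,\seq z_m)\ldots(G_n\,\seq z_m)\,\seq z_m.\]
  Here $H$ is called an \emph{identification variable}.
\item[Iteration at $i$]
  $F\mapsto\lambda\seq x.\,H\,\seq x\,
  (\lambda\seq y.\,x_i\,(G_1\,\seq x\,\seq y)\ldots(G_m\,\seq x\,\seq y))$,
  where $\seq y$ may have any length and any types.
\end{description}
The mapping $\mathcal P_{\mathsf c}$ offers bindings for the flex heads of a
constraint as follows:
\begin{itemize}
\item For one flex and one rigid head, it offers the Huet-style projections
  and, if the rigid head is a constant, its imitation.
\item For two different flex heads, it offers their identification, and all
  iterations and JP-style projections for either head.
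\item For two equal flex heads, it offers all eliminations and all iterations
  at arguments of functional type, unless the head is an elimination variable,
  in which case it offers nothing.
\end{itemize}
As an exception, it never offers a projection for an identification variable.

\section{Proof of Completeness}
\label{sec:proof}

\begin{thm}[{\cite[Theorem~4.1]{VBN21}}]
\label{thm:main}
For any selection function and any oracles that meet the requirements of
Section~\ref{sec:procedure}, the substitutions at the leaves of the tree form a
CSU of $E_0$. That is, each of them unifies $E_0$, and for every unifier
$\varrho$ of $E_0$ there are a derivation $(E_0,\id)\longrightarrow^*\sigma$
and a substitution $\theta$ such that $\varrho X=\theta\sigma X$ for all
$X\notin V$.
\end{thm}

We first prove three lemmas about terms, one each for iteration,
identification, and decomposition. We then define a measure and show that the
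given unifier always points to a transition that decreases it. Unless we speak
of terms as written, we identify terms with their $\eta$-long $\beta$-normal
forms, and a variable in argument position stands for its $\eta$-expansion.

\begin{defi}
Write a closed term as $t=\lambda\seq x.\,K[c_1,\dots,c_k]$, where
$c_1,\dots,c_k$ are the outermost occurrences of subterms of the form
$x_i\,\seq r$ in the body. These are the \emph{calls} of $t$, and the context
$K$ is its \emph{skeleton}. A call is \emph{plain} if it is $x_i\,\seq y$,
where $\seq y$ lists in order all variables that $K$ binds above it, and $x_i$
heads no other call.

The \emph{weight} $w(t)$ is the total size of the calls that are not plain. The
term $t$ is \emph{projective} if $K=\square$. It is \emph{decomposable} if
every call with arguments is plain and every parameter heads a call.
\end{defi}

Clearly $w(t)\le|t|$. A projective term has a single call, which is plain
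exactly if it has no arguments. Since the skeleton contains no parameter and
its holes have base type, applying $t$ to a full list of arguments changes only
the calls:
\begin{equation}
\label{eq:skeleton}
t\,\seq s=K[c_1',\dots,c_k'],\qquad
\text{where $c_l'$ is $c_l$ with $\seq s$ substituted for $\seq x$.}
\end{equation}
Here the variables bound by $K$ are named so that they do not occur in
$\seq s$.

\begin{lem}[Iteration]
\label{lem:iteration}
Let $t$ be a closed term with parameters $\seq x$ and a call $x_i\,\seq r_m$
that is not plain. Then
\[t=\lambda\seq x.\,h\,\seq x\,
(\lambda\seq y.\,x_i\,(g_1\,\seq x\,\seq y)\ldots(g_m\,\seq x\,\seq y))\]
for some $\seq y$ and closed terms $h,\seq g_m$ such that $h$ has the skeleton
of $t$ and $w(h)+\sum_j w(g_j)<w(t)$.
\end{lem}
\begin{proof}
Let $\seq y$ be the variables that the skeleton binds above the call. Put
$g_j=\lambda\seq x\,\seq y.\,r_j$. Obtain $h$ from $t$ by adding a last
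parameter $z$ and replacing the call by $z\,\seq y$. The equation holds by
$\beta$-reduction. The new call is plain and plain calls stay plain, so
$w(h)\le w(t)-1-\sum_j|r_j|$, whereas $w(g_j)\le|r_j|$.
\end{proof}

\begin{lem}[Identification]
\label{lem:identification}
Let $t=\lambda\seq x_n.\,p$ and $t'=\lambda\seq z_m.\,p'$ be closed
nonprojective terms of weight~$0$ such that $t\,\seq s_n=t'\,\seq s'_m$ for some
$\seq s_n$ and $\seq s'_m$. Then there are closed terms $h,\seq f_m,\seq g_n$,
with $h$ not projective, such that
\[p=h\,\seq x\,(f_1\,\seq x)\ldots(f_m\,\seq x)
\qquad\text{and}\qquad
p'=h\,(g_1\,\seq z)\ldots(g_n\,\seq z)\,\seq z.\]
\end{lem}
\begin{proof}
Take $\seq x$ and $\seq z$ disjoint. Descend through $p$ and $p'$ together,
stopping on each path as soon as one of them has a call. Above these positions,
both agree with $t\,\seq s=t'\,\seq s'$ by~\eqref{eq:skeleton}, and hence with
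each other. Thus $p=L[\seq q_k]$ and $p'=L[\seq q'_k]$ for a context
$L\ne\square$ that contains no parameter. For each $l\le k$, let $\seq y$ be
the variables that $L$ binds above its $l$th hole. Since all calls are plain,
there are two possibilities:
\begin{itemize}
\item $q_l$ is a call $x_i\,\seq y$. Put $e_l=q_l$ and
  $g_i=\lambda\seq z\,\seq y.\,q'_l$.
\item Otherwise, $q'_l$ is a call $z_j\,\seq y$. Put $e_l=q'_l$ and
  $f_j=\lambda\seq x\,\seq y.\,q_l$.
\end{itemize}
No parameter heads two calls, so no $f_j$ or $g_i$ is defined twice. Let the
remaining ones be any free variables of the right types, and let
$h=\lambda\seq x\,\seq z.\,L[\seq e_k]$. In both cases, substituting
$f_j\,\seq x$ for every $z_j$ turns $e_l$ into $q_l$, and substituting
$g_i\,\seq z$ for every $x_i$ turns $e_l$ into $q'_l$. This gives the two
equations.
\end{proof}

\begin{lem}[Decomposition]
\label{lem:decomposition}
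Let $t$ be decomposable with $n$ parameters, and let
$t\,\seq s_n=t\,\seq s'_n$. Then $s_i=s'_i$ for all $i$. Moreover,
$\sum_i|s_i|<|t\,\seq s_n|$ unless $t=\lambda x.\,x$ with $x$ of base type.
\end{lem}
\begin{proof}
Each parameter $x_i$ heads a call $x_i\,\seq y$, where $\seq y$ is a possibly
empty list of distinct variables bound by the skeleton.
By~\eqref{eq:skeleton}, the subterm of $t\,\seq s$ at its position is
$s_i\,\seq y$, which is the body of $s_i$ with the parameters renamed to
$\seq y$. The same holds for $t\,\seq s'$ and $s'_i$. Hence $s_i=s'_i$, and
$t\,\seq s$ has disjoint subterms of sizes $|s_1|,\dots,|s_n|$. If $t$ is not
projective, its head lies outside these subterms. If it is, its only call has
no arguments and is its only parameter.
\end{proof}

We now turn to the procedure. The next definition contains all invariants of
the proof.

\begin{defi}
A substitution $\theta$ \emph{guides} a node $(E,\sigma)$ if
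\begin{enumerate}[label=(G\arabic*)]
\item $\theta$ unifies $E$ and $\theta\sigma=\theta$;
\item $\theta H$ is not projective, for each identification variable $H$
  introduced so far;
\item $\theta G$ is decomposable, for each elimination variable $G$ introduced
  so far.
\end{enumerate}
\end{defi}

\begin{defi}
Let $\theta$ guide $(E,\sigma)$. A head $a$ is \emph{firm} if it is rigid or
$\theta a$ is not projective. A constraint is \emph{settled} if its two sides
have the same head and this head is firm. The \emph{measure} of the guided node
consists of the following natural numbers, compared lexicographically:
\begin{enumerate}[label=\textbf{\Alph*:}]
\item the size $|\theta E|$;
\item the number of constraints in $\sigma E$ that are not settled;
\item the sum of $w(\theta F)$ over the distinct free variables $F$ of
  $\sigma E$;
\item the size $|\sigma E|$.
\end{enumerate}
\end{defi}

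We call the two \rn{Normalize} transitions and \rn{Dereference}
\emph{preparatory}.

\begin{lem}
\label{lem:lazy}
Preparatory transitions preserve guides and the measure, and only finitely many
of them can occur in a row.
\end{lem}
\begin{proof}
They change neither $\sigma$ nor the normal form of $\sigma E$, which gives the
first claim because $\theta E=\theta\sigma E$. For the second, take a side $u$
of a constraint as written, and apply $\sigma$ to it without reducing. A
$\beta$-step on $u$ is also a $\beta$-step on the resulting term. By
idempotence, \rn{Dereference} leaves that term unchanged and removes an
occurrence of a mapped variable from $u$. So \rn{Normalize}$_\beta$ and
\rn{Dereference} together terminate. Finally, \rn{Normalize}$_{\alpha\eta}$
applies to a constraint again only after one of its $\lambda$-prefixes has
grown, and their length is bounded by the type.
\end{proof}

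\begin{lem}[Progress]
\label{lem:progress}
Let $\theta$ guide a node $(E,\sigma)$ with $E\ne\varnothing$ to which no
preparatory transition applies. Then the node has a child with a guide
$\theta'$ such that the measure decreases and $\theta'$ agrees with $\theta$ on
all variables that are not fresh at $(E,\sigma)$.
\end{lem}
\begin{proof}
We begin with what all \rn{Bind} steps have in common. Having chosen a binding
$\delta$, we obtain $\theta'$ from $\theta$ by assigning values to the fresh
variables of $\delta$. We do so in such a way that a new identification or
elimination variable satisfies (G2) or (G3), and that for each $F$ mapped by
$\delta$,
\begin{equation}
\label{eq:bind}
\theta'\delta F=\theta F,\quad
\text{and if $F$ is firm, then the head of $\delta F$ is firm for $\theta'$.}
\end{equation}
Then $\theta'\delta=\theta'$. Freshness gives $\theta'\sigma=\theta'$ and
$\theta'E=\theta E$. So $\theta'$ guides $(E,\delta\sigma)$, and \mA{} is
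unchanged. By the second half of~\eqref{eq:bind}, settled constraints stay
settled, so \mB{} does not increase. In the sum \mC{}, the variables mapped by
$\delta$ disappear, and only the fresh variables of $\delta$ can enter.

Let $u\unif v$ be the selected constraint. Since no preparatory transition
applies, $u$ and $v$ as written are in head normal form with the same
parameters, and their heads $a$ and $b$ are not mapped by $\sigma$. Hence
$\sigma u=\lambda\seq z.\,a\,\seq s$ and $\sigma v=\lambda\seq z.\,b\,\seq t$.
As $\theta$ unifies these terms, neither \rn{Fail} nor \rn{OracleFail} applies.
We follow the first case below whose condition holds.

\medskip\noindent
\textbf{Case 1: \rn{Delete} or \rn{OracleSucc} applies.}
For \rn{Delete}, let $\theta'=\theta$. For \rn{OracleSucc}, there are a member
$\delta$ of the oracle's CSU and a substitution $\gamma$ with
$\gamma\delta X=\theta X$ for all nonfresh $X$. Take the child with the
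substitution $\sigma'=\delta\sigma$, and let $\theta'=\gamma\sigma'$. Then
$\theta'\sigma'=\theta'$ by idempotence. If $X$ is not fresh, then $\sigma X$
contains no fresh variable, so $\theta'X=\theta\sigma X=\theta X$. For either
transition, $\theta'$ guides the child, and \mA{} decreases because a
constraint is removed.

\medskip\noindent
\textbf{Case 2: Iteration at $i$ is offered for a head $F$, and the $i$th
parameter of $\theta F$ heads a call that is not plain.}
Apply Lemma~\ref{lem:iteration} to this call. Use the iteration with the
resulting $\seq y$, and let $\theta'H=h$ and $\theta'G_j=g_j$. Then
\eqref{eq:bind} holds, since $h$ has the skeleton of $\theta F$, and \mC{}
decreases.

\medskip
When Case~2 does not hold, the definition of $\mathcal P_{\mathsf c}$ tells us
two things:
\begin{enumerate}[label=(\roman*)]
\item If $a=b$ is flex, every call of $\theta a$ with arguments is plain. (For
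  an elimination variable, this holds by (G3).)
\item If $a$ and $b$ are different and both flex, then
  $w(\theta a)=w(\theta b)=0$.
\end{enumerate}

\medskip\noindent
\textbf{Case 3: $a=b$ is flex, and $\theta a$ is not decomposable.}
By (G3), $a$ is not an elimination variable, so eliminations are offered.
By~(i), some parameters of $\theta a$ head no call. They do not occur in the
arguments of a call either, again by~(i). Eliminate exactly these parameters,
and let $\theta'G$ be $\theta a$ without them. This term has the skeleton,
calls, and weight of $\theta a$, and it is decomposable. So \eqref{eq:bind} and
(G3) hold, and \mC{} does not increase. The binding deletes arguments from the
occurrences of $a$ in $\sigma E$, so \mD{} decreases.

\medskip\noindent
\textbf{Case 4: $a=b$.}
Apply \rn{Decompose}, and let $\theta'=\theta$. Under $\sigma$, the new
constraints are the $s_i\unif t_i$, or only some of them if $u$ and $v$ as
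written are not fully applied. They are unified by $\theta$, and \mA{}
decreases unless $a$ is flex and $\theta a$ is the identity on a base type.
This is clear for rigid $a$, and it is Lemma~\ref{lem:decomposition} for flex
$a$. In the exceptional case, the unsettled constraint
$\lambda\seq z.\,a\,s_1\unif\lambda\seq z.\,a\,t_1$ gives way to at most the
constraint $s_1\unif t_1$. Then \mA{}, \mB{}, and \mC{} do not increase, and
\mD{} decreases.

\medskip\noindent
\textbf{Case 5: One of the heads, say $a$, is not firm.}
Then $\theta a=\lambda\seq x.\,x_i\,\seq r_m$, and $a$ is not an identification
variable by (G2). Project $a$ onto $x_i$, and let
$\theta'F_j=\lambda\seq x.\,r_j$, which gives~\eqref{eq:bind}. This projection
is offered: either $b$ is rigid, or $m=0$ by~(ii) and the projection is
JP-style. If $m>0$, then
$w(\theta a)=1+\sum_j|r_j|>\sum_j w(\theta'F_j)$, so \mC{} decreases. If $m=0$,
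the binding replaces each application of $a$ in $\sigma E$ by one of its
arguments, so \mC{} does not increase and \mD{} decreases.

\medskip\noindent
\textbf{Case 6: The heads are different and both firm.}
They are not both rigid, so assume that $a$ is flex. If $b$ is flex too,
then (ii) lets us apply Lemma~\ref{lem:identification} to $\theta a$ and
$\theta b$. Use identification, with $\theta'H=h$, $\theta'F_j=f_j$, and
$\theta'G_i=g_i$; then $H$ is firm, as (G2) requires. If $b$ is rigid, note
that the head of the closed nonprojective term $\theta a$ is not a bound
variable and is also the head of $\theta u=\theta v$. So $b$ is a constant and
$\theta a=\lambda\seq x.\,b\,\seq r$. Use imitation, with
$\theta'F_j=\lambda\seq x.\,r_j$. Either way, \eqref{eq:bind} holds and the
selected constraint becomes settled, so \mB{} decreases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
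A unifier $\varrho$ of $E_0$ guides the root. Starting there, apply
Lemmas~\ref{lem:lazy} and~\ref{lem:progress} in turn. The order on measures is
well founded, so we reach a node $(\varnothing,\sigma)$ with a guide $\theta$,
and \rn{Succeed} yields the leaf $\sigma$. A variable $X\notin V$ is never
fresh, so $\varrho X=\theta X=\theta\sigma X$.

Conversely, let $\tau$ be the substitution at a leaf. It is an instance of each
$\sigma$ on its branch, so $\tau\sigma=\tau$ by idempotence. It follows for
every transition on the branch that if $\tau$ unifies the constraints after it,
then $\tau$ unifies those before it. Hence $\tau$ unifies $E_0$.
\end{proof}

\begin{exa}
Consider $F\,(\cst g\,\cst a)\unif G\,(\lambda y.\,\cst a)$, without oracles,
and the guide
\[\theta F=\lambda x.\,\cst f\,(\lambda y.\,x),\qquad
\theta G=\lambda z.\,\cst f\,(\lambda y.\,\cst g\,(z\,y)),\]
where $x$ and $y$ have base type. The call $x$ is not plain because it lacks
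the argument $y$. Case~2 binds $F\mapsto\lambda x.\,F'\,x\,(\lambda y.\,x)$ and
gives $F'$ the value $\lambda x_1x_2.\,\cst f\,(\lambda y.\,x_2\,y)$. Now
\mC{} is $0$, and Case~6 identifies $F'$ and $G$. The common context is
$\cst f\,(\lambda y.\,\square)$, so $H$ gets the value
$\lambda x_1x_2z.\,\cst f\,(\lambda y.\,x_2\,y)$ and $G_2$ gets
$\lambda z\,y.\,\cst g\,(z\,y)$. The values of $F_1$ and $G_1$ are arbitrary.

In the value of $G_2$, the variable $y$ has become a parameter, so the call
$z\,y$ is no longer plain and \mC{} has increased. This does no harm, because
\mB{} has dropped from $1$ to $0$. Case~3 now removes the first and third
arguments of $H$, and Case~4 leaves the flex-rigid pair
$\lambda y.\,\cst g\,\cst a\unif G_2\,(\lambda y.\,\cst a)$, lowering \mA{}
from $6$ to $4$.
\end{exa}

\begin{rem}
The exception in Case~4 does occur. Decomposing $F\,X\unif F\,\cst a$ under the
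unifier $\{F\mapsto\lambda x.\,x,\;X\mapsto\cst a\}$ changes neither the
unifier nor the instantiated problem $\cst a\unif\cst a$. The measure
of~\cite{VBN21} depends only on these two, so it does not decrease at this
step. This small gap in the earlier proof is closed by a last component such
as \mD{}.
\end{rem}

\section{Discussion and Related Work}

Earlier completeness proofs related to ours fall into three groups.

The first and closest consists of the proofs by JP~\cite{JP76} and
VBN~\cite{VBN21}; we cite JP's results as they are stated and numbered by VBN.
We owe several ingredients to them. The notion of a projective term is JP's.
Plain calls are their $\omega$-simple occurrences with a uniqueness condition
added, and our weight is a simplified relative of their bound weight.
Lemmas~\ref{lem:iteration} and~\ref{lem:identification} take the place of their
Lemmas~3.10 and~3.13, although Lemma~\ref{lem:identification} assumes more and
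makes no claim about sizes. Lemma~\ref{lem:decomposition} corresponds to VBN's
lemmas on base-simple occurrences. The invariants (G2) and (G3), the component
\mA{}, and the order of iteration, elimination, and decomposition for equal
heads are also adapted from VBN. What we add is the count of unsettled
constraints and the reorganization described in Section~\ref{sec:intro}. These
remove opponent pairs and JP's lemma about them, simple comparison form, the
free weight, the count of parameters, and the invariant that keeps the
variables of the problem apart from those of its instance.

The second group consists of the proofs by Huet~\cite{Hue75} and by Snyder and
Gallier~\cite{SG89}. Our treatment of imitation and projection follows theirs,
and extending a fixed unifier to the new variables is familiar from such
proofs. Their arguments rest on bindings that remove the top symbol of a value.
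To do this for flex-flex pairs, Snyder and Gallier's system may guess that
symbol. The mapping $\mathcal P_{\mathsf c}$ offers no such binding, so their
argument does not yield Theorem~\ref{thm:main}.

The third group concerns related procedures in other settings.
Kudasov~\cite{Kud23} adapts the bindings of JP and VBN to equational
unification in second-order abstract syntax. Niederhauser and
Middeldorp~\cite{NM26} prove completeness of a procedure for deterministic
higher-order patterns, a fragment in which flex-flex pairs have most general
unifiers. Neither work treats the procedure studied here.

\section{Conclusion}

We gave a self-contained proof that the complete variant of the VBN procedure
enumerates a complete set of unifiers. It rests on three elementary lemmas
about normal forms and one case analysis, in which imitation and identification
make progress by settling a constraint. The proof also accounts for the lazy
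transitions, and so it could serve as the starting point for a formal
verification of the procedure.

\end{document}
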